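# A Classification of Additive and Monotone Logarithmically Decomposable Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic decomposition of Down and Mediano splits Shannon entropy into signed atoms, one for each set of two or more outcomes. Mutual information and the Gács–Körner common information are both measures of sets of atoms, and these sets depend only on the support of the distribution. We ask which other quantities arise in this way, and answer the question for quantities that are *additive* over independent systems and *monotone* under local functions. For two finite variables there are exactly five nonzero ones: $H(X)$, $H(Y)$, $H(X,Y)$, $I(X;Y)$ and $C_{GK}(X;Y)$. Allowing arbitrary support-dependent real weights on the atoms gives precisely their nonnegative combinations. Of the five, only the last two obey data processing for noisy channels. For any number of variables, we show that on supports of bounded size every such quantity is a linear combination of entropies of *natural variables*, which generalise joint variables and common parts.

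## I. Introduction

Yeung's $I$-measure represents the Shannon quantities of finitely many random variables by a signed measure on a Venn diagram [1]. Down and Mediano refined it by attaching a signed atom to each set of two or more outcomes [2], and Li gave a Poisson construction for general probability spaces [3]. The refinement captures the common information of Gács and Körner [4], which the diagram of the original variables does not. This led Down and Mediano to introduce the class of **logarithmically decomposable** quantities, which they expected to contain many standard measures [2], [5].

What else lies in this class? Does some set of atoms give a third measure of shared information? There is much room for one, since $n$ outcomes carry $2^{2^n-n-1}$ sets of atoms [6] and a different set may be chosen on every support. We impose two standard requirements. The quantity should add over independent systems, and it should not increase when each variable is replaced by a function of itself. Throughout, the atoms are chosen from the support alone.

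The closest classification that we know is due to Alhejji and Smith [7]. They describe the fixed linear combinations of joint entropies that are monotone under local channels, and for two variables they find only the multiples of mutual information. Fullwood characterises mutual information by axioms that include continuity and a chain rule [8]. Both settings exclude $C_{GK}$, and additive measures of correlation in general remain poorly understood [9]. In our setting the formula may involve the entropy of any function of the outcome, it may change with the support, and no continuity between supports is assumed.

We first show that an additive decomposable quantity is a fixed combination of joint entropies on fully supported distributions (theorem 7). Adding monotonicity, we determine its form on all supports (theorem 12). For two variables this gives a complete list (theorem 14), and with it a converse to the two main representation theorems of [2]. The idea of testing an object against its own powers and the maps out of them comes from universal algebra, as used in constraint satisfaction [10]. Proofs are in the appendix.

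## II. Decomposable quantities

Fix the number $r$ of variables. We identify a variable with its partition of the outcome space, and use natural logarithms.

**Definition 1.** A **system** is a nonempty finite set $\Omega$ with partitions $X_1,\dots,X_r$ that together separate its outcomes. We think of it as the support of a joint distribution. A system is **full** if every combination of values occurs, and **diagonal** if each $X_i$ separates all outcomes.

A **morphism** $\alpha:\Omega\to\Omega'$ is a map which, for each $i$, sends outcomes with equal $X_i$ to outcomes with equal $X_i$. The **product** $\Omega\times\Omega'$ carries the variables $(X_i,X_i')$.

Constant maps, projections and all maps out of a diagonal system are morphisms. A map into a product is a morphism when its components are.

Let $\Delta\Omega$ be the set of **atoms**, the subsets $S\subseteq\Omega$ with $|S|\ge2$. Put $\ell(x)=x\log x$. For masses $w:\Omega\to[0,\infty)$, the interior loss of [2], written there as $L^\circ$, is

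$$\mu_w(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\ell(w(T)).\tag{1}$$

It is continuous and homogeneous of degree one in $w$. The **content** $\mathcal C(Z)$ of a variable $Z$ is the set of atoms on which $Z$ is not constant. For a probability distribution $p$, it is shown in [2] that

$$H(Z)=\sum_{S\in\mathcal C(Z)}\mu_p(S).\tag{2}$$

The next lemma collects the facts that we need about atoms. The sign law is from [2]. The integral, the refinement rule and the independence are close to results in [3], [5] and [6] respectively.

**Lemma 2.**

1. We have $\mu_w(S)=\int_0^\infty\prod_{\omega\in S}(e^{-tw(\omega)}-1)\,t^{-2}\,dt$. Thus $\mu_w(S)$ is zero if $w$ vanishes somewhere on $S$, and otherwise has sign $(-1)^{|S|}$.
2. For any map $\xi:U\to\Omega$ and masses $w$ on $U$, we have $\mu_{\xi_*w}(S)=\sum_{T\subseteq U:\ \xi T=S}\mu_w(T)$.
3. The functions $p\mapsto\mu_p(S)$, for $S\in\Delta\Omega$, are linearly independent on the strictly positive distributions.
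4. An atom with $d$ outcomes of mass one has measure $(-1)^db_d$, where $b_d$ is decreasing and $b_d\ge 1/(2\log 2d)$.

An **information quantity** is a real function $f(\Omega,p)$ of a system and a strictly positive distribution on it, invariant under isomorphism. Equivalently, it is a function of the joint law of $r$ finite variables that ignores the names of their values.

**Definition 3.** The quantity $f$ is **linearly decomposable** if every system $\Omega$ has real weights $\phi_\Omega(S)$ such that, for all strictly positive $p$,

$$f(\Omega,p)=\sum_{S\in\Delta\Omega}\phi_\Omega(S)\,\mu_p(S).\tag{3}$$

It is **logarithmically decomposable** if all the weights are $0$ or $1$.

By lemma 2 the weights are unique, and hence invariant under isomorphism. We set $\phi_\Omega(S)=0$ for singletons. We write $f_\Omega(w)$ for the right side of (3) at arbitrary masses $w\ge0$. When $w$ has zeros, this need not be the value of $f$ on the smaller support. For any map $\xi:U\to\Omega$, lemma 2 gives

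$$f_\Omega(\xi_*w)=\sum_{T\in\Delta U}\phi_\Omega(\xi T)\,\mu_w(T).\tag{4}$$

**Remark 4.** In [2] the set of atoms is computed from the contents of the variables, which record partitions and not probabilities. Definition 3 takes this literally. The later paper [5] also treats quantities, such as the minimal sufficient statistic, whose atoms are selected after looking at $p$. Proposition 19 extends our results on monotone quantities to selections that vary only on a null set of distributions. We do not treat unrestricted dependence on $p$.

**Definition 5.** The quantity $f$ is **additive** if $f(\Omega\times\Omega',p\otimes q)=f(\Omega,p)+f(\Omega',q)$. It is **monotone** if $f(\Omega',\alpha_*p)\le f(\Omega,p)$ for every surjective morphism $\alpha:\Omega\to\Omega'$. In terms of variables, this says that

$$f(g_1(X_1),\dots,g_r(X_r))\le f(X_1,\dots,X_r)$$

for all functions $g_1,\dots,g_r$.

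## III. Consequences of additivity

Additivity concerns only product distributions, but it constrains the weight of every atom of a product system.

**Lemma 6** (Weights depend only on projections). *Let $f$ be additive and linearly decomposable.*

1. *In a product $\Omega_1\times\dots\times\Omega_k$, every nonempty $S$ has the same weight as $\pi_1S\times\dots\times\pi_kS$.*
2. *For nonempty $S\subseteq\Omega$ and $\omega'\in\Omega'$, we have $\phi_{\Omega\times\Omega'}(S\times\{\omega'\})=\phi_\Omega(S)$.*

This already settles the case of full support.

**Theorem 7.** *Let $f$ be additive and linearly decomposable. Then one linear combination of the joint entropies of $X_1,\dots,X_r$ agrees with $f$ on every full system. If $f$ is logarithmically decomposable, this combination is the $I$-measure of a fixed region of the $I$-diagram.*

An additive decomposable quantity can therefore go beyond Yeung's measure only when some combination of values has probability zero. This limits the application to partial information decomposition [11] proposed in [2]. A redundancy $R$ of sources $X_1,X_2$ about a target $X_3$ gives a nonnegative decomposition exactly when

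$$\max\{0,I(X_1;X_2;X_3)\}\le R\le\min\{I(X_1;X_3),I(X_2;X_3)\}.$$

**Corollary 8.** *No additive, linearly decomposable quantity $R$ satisfies these inequalities for all distributions.*

## IV. Additive and monotone quantities

### A. Natural variables

Write $X\wedge Y$ for the finest variable that is a function of $X$ and also a function of $Y$, so that $C_{GK}(X;Y)=H(X\wedge Y)$. Every morphism respects this construction, which suggests the following definition.

**Definition 9.** A **natural variable** $Z$ assigns a partition $Z_\Omega$ to every system, in such a way that $Z_{\Omega'}\circ\alpha$ is a function of $Z_\Omega$ for every morphism $\alpha:\Omega\to\Omega'$.

Each $X_i$ is natural. If $Z$ and $Z'$ are natural, then so are $(Z,Z')$ and $Z\wedge Z'$.

**Lemma 10.**

1. *If $Z$ is natural, then $Z_{\Omega\times\Omega'}=(Z_\Omega,Z_{\Omega'})$, and $H(Z)$ is additive, monotone and logarithmically decomposable.*
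2. *Suppose that every morphism $\Omega\to\Omega$ maps each part of a given partition of $\Omega$ into a part. Then this partition is $Z_\Omega$ for some natural $Z$.*

We will see that these entropies account for every additive, monotone and decomposable quantity. The first step is to extend monotonicity to morphisms that are not surjective.

**Lemma 11.** *Let $f$ be additive, monotone and linearly decomposable.*

1. *For every morphism $\alpha:\Omega\to\Omega'$ and all $w\ge0$, we have $f_{\Omega'}(\alpha_*w)\le f_\Omega(w)$.*
2. *For morphisms $\alpha_j:\Omega\to\Omega_j$ and nonempty $S\subseteq\Omega$, the set $S\times\alpha_1S\times\dots\times\alpha_kS$ has the same weight as $S$.*
3. *There is a constant $\kappa\ge0$ such that $0\le f_\Omega(\xi_*\mathbf 1)\le\kappa N\log N$ for every system $\Omega$ and every map $\xi$ from an $N$-element set to $\Omega$.*

**Theorem 12.** *Let $f$ be an additive, monotone and linearly decomposable quantity of $r$ variables. For each $n$ there are finitely many natural variables $Z_j$ and real numbers $a_j$ such that*

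$$f=\sum_j a_jH(Z_j)$$

*on all systems with at most $n$ outcomes. If $f$ is logarithmically decomposable, its atoms on these systems form a fixed region of the $I$-diagram of the $Z_j$.*

The proof expands the weights, by Möbius inversion, in indicators of families of sets of outcomes. Suppose that one of these families does not come from a partition. Passing to high powers of the system, we then isolate an alternating sum of about $N^2$ atoms on $N$ outcomes. The dominant atoms share a sign and decay only logarithmically, so the sum violates the bound $\kappa N\log N$.

### B. Two variables

For $r=2$ we write $X,Y$ for the variables.

**Lemma 13.** *The natural variables for $r=2$ are the constant variable, $X\wedge Y$, $X$, $Y$ and $(X,Y)$.*

We can now state the classification.

**Theorem 14.** *Let $f$ be an information quantity of two finite variables.*

1. *It is additive, monotone and linearly decomposable if and only if it is a nonnegative linear combination of*
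$$H(X),\quad H(Y),\quad H(X,Y),\quad I(X;Y),\quad C_{GK}(X;Y).$$
2. *It is additive, monotone and logarithmically decomposable if and only if it is zero or one of these five quantities.*

A measure of shared information should also be unable to gain from local noise. We say that $f$ obeys **data processing** if it does not increase when $X$ and $Y$ pass through independent channels.

**Corollary 15.** *An additive, linearly decomposable quantity of two variables that obeys data processing has the form $uI+vC_{GK}$ with $u,v\ge0$. If it is nonzero and logarithmically decomposable, then it is $I$ or $C_{GK}$.*

No finite list exists for more variables.

**Proposition 16.** *For $r\ge3$, the additive, monotone and logarithmically decomposable quantities span a space of infinite dimension.*

### C. The role of the hypotheses

None of the three hypotheses of theorem 14 can be removed. Our first example is a plausible candidate for a third common information.

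**Example 17.** Call $S\subseteq\Omega$ *compatible* if every pairing of a value of $X$ on $S$ with a value of $Y$ on $S$ occurs in $\Omega$. Let $\rho$ be the measure of the incompatible atoms. This set of atoms lies between $\mathcal C(X\wedge Y)$ and $\mathcal C(X)\cap\mathcal C(Y)$. The quantity $\rho$ vanishes on independent pairs and equals $H(X)$ when $X=Y$.

It is also additive. Write $\mathbf 1[S\text{ compatible}]=\sum_{F\supseteq S}c_F$ for nonempty $S$. Then $\rho=-\sum_Fc_F\ell(p(F))$ and $\sum_Fc_Fp(F)=1$. A subset of a product is compatible exactly when both projections are, so the product system has coefficient $c_Fc_{F'}$ on $F\times F'$ and zero elsewhere. Additivity follows from $\ell(xy)=y\ell(x)+x\ell(y)$.

Nevertheless, $\rho$ is not monotone. Let the outcomes be the ordered pairs of equal or adjacent vertices of the graph $K_{3,3}$, and let $p$ tend to the uniform distribution on the six equal pairs. The compatible atoms on these six outcomes correspond to the nine edges, and each has limiting measure $\frac13\log2$. Hence

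$$\rho\longrightarrow\log6-3\log2<0,$$

whereas a monotone decomposable quantity is nonnegative.

**Example 18.** The quantity equal to $I(X;Y)$ on systems that are not full, and to zero on full systems, is monotone and logarithmically decomposable. It is not additive.

Wyner's common information [12] is additive, obeys data processing and equals $H(X)$ when $X=Y$. If it were linearly decomposable, corollary 15 would make it a convex combination of $I$ and $C_{GK}$. This is impossible, since it can exceed $I$.

Decomposability need only be checked for generic distributions.

**Proposition 19.** *Let $f$ be additive and monotone. If (3) holds on each system for Lebesgue-almost every $p$, then it holds for every strictly positive $p$.*

## V. Conclusion

We classified the additive and monotone quantities of two variables that are measured by a support-dependent choice of logarithmic atoms. The only nonzero ones are the three entropies, mutual information and the Gács–Körner common information. For any number of variables, such quantities reduce on supports of bounded size to the $I$-measure of natural variables.

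Two questions remain open. For $r\ge3$ we have not determined which combinations of entropies of natural variables are monotone. We also do not know whether theorem 14 survives when the set of atoms may depend arbitrarily on the probabilities.

## Appendix: Proofs for results

### Proof of lemma 2

For $x\ge0$ we have

$$\ell(x)=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\,t^{-2}\,dt,$$

since both sides vanish at $0$ and $1$ and have second derivative $1/x$. Substitute this into (1). The terms that are affine in $x$ cancel because $|S|\ge2$, which gives part 1.

For part 2, expand each factor of the integrand as

$$e^{-t\,w(\xi^{-1}\omega)}-1=\sum_{\varnothing\ne T\subseteq\xi^{-1}\omega}\ \prod_{u\in T}(e^{-tw(u)}-1).$$

For part 3, a linear relation extends by continuity to distributions with zeros. Take a minimal atom $S$ with nonzero coefficient, and a distribution with support $S$. Exactly one term of the relation is then nonzero, a contradiction.

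For part 4, we have $b_d=\int_0^\infty(1-e^{-t})^d\,t^{-2}\,dt$, which decreases in $d$. For $t\ge\log2d$ we have $(1-e^{-t})^d\ge1-de^{-t}\ge\frac12$, which gives the lower bound. ∎

### Proof of lemma 6

By Möbius inversion, write $\phi_\Omega(S)=\sum_{F\supseteq S}c_F$ for nonempty $S$. Substituting (1) into (3) gives

$$f_\Omega(w)=\sum_{F\ne\varnothing}c_F\,\ell(w(F)).$$

Let $|p|$ denote total mass. Additivity, homogeneity and continuity give, for all masses $p,q\ge0$,

$$f_{\Omega\times\Omega'}(p\otimes q)=|q|\,f_\Omega(p)+|p|\,f_{\Omega'}(q).\tag{5}$$

Taking $q$ to be a unit point mass proves part 2, by uniqueness of weights.

For part 1 we use the following observation. Let $\lambda_1,\dots,\lambda_h$ be nonzero linear forms with nonnegative coefficients, with $\lambda_1$ proportional to none of the others. If $\sum_jc_j\ell(\lambda_j(p))$ is linear in $p>0$, then $c_1=0$. Indeed, choose positive vectors $y,z$ such that $\lambda_1(y)/\lambda_1(z)$ differs from every other ratio $\lambda_j(y)/\lambda_j(z)$. Differentiating twice along $y+sz$ gives

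$$\sum_j\frac{c_j\lambda_j(z)^2}{\lambda_j(y)+s\lambda_j(z)}=0.$$

This is an identity of rational functions, and the first term has a pole shared by no other.

Now fix positive masses $q$ on $\Omega'$ that are algebraically independent over $\mathbb Q$. For nonempty $F\subseteq\Omega\times\Omega'$ with sections $F_\omega\subseteq\Omega'$, put

$$\lambda_F(p)=(p\otimes q)(F)=\sum_\omega q(F_\omega)\,p(\omega).$$

Suppose that $F$ is not a product set. Then it has two distinct nonempty sections $F_x$ and $F_y$. Since $q(F_x)\ne q(F_y)$, the form $\lambda_F$ is not proportional to any form $p(E)$ with $E\subseteq\Omega$.

If $\lambda_G$ is proportional to $\lambda_F$, then $q(G_x)q(F_y)=q(G_y)q(F_x)$, and both sides are nonzero. This is a polynomial identity in the entries of $q$, so unique factorisation gives $G_x=F_x$. The constant of proportionality is therefore one, and $G=F$. Applying the observation to (5) shows that $c_F=0$.

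In a product of $k$ systems, apply this to each factor against the product of the others. It follows that $c_F\ne0$ only if $F=F_1\times\dots\times F_k$. Such a set contains $S$ exactly when it contains $\pi_1S\times\dots\times\pi_kS$. ∎

### Proof of theorem 7

Let $S\subseteq\Omega$ and $S'\subseteq\Omega'$ be atoms of full systems that are isomorphic under the induced partitions. An isomorphism between two subsets of a full system extends to an automorphism, by permuting each alphabet. Hence $S\times\{\omega'\}$ and $\{\omega\}\times S'$ have equal weights in the full system $\Omega\times\Omega'$. Lemma 6 gives $\phi_\Omega(S)=\phi_{\Omega'}(S')$. So, within full systems, the weight of an atom depends only on its isomorphism type.

Let $J(S)$ be the set of $i$ for which $X_i$ is not constant on $S$. Choose $m\ge|S|$, list all surjections $\xi_1,\dots,\xi_k$ from $\{1,\dots,m\}$ to $S$, and put

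$$M=\{(\xi_1(u),\dots,\xi_k(u)):1\le u\le m\}\subseteq\Omega^k.$$

If $i\in J(S)$ and $u\ne v$, some surjection sends $u$ and $v$ to outcomes with different $X_i$. Thus $M$ has $m$ points, and $X_i$ separates all of them for $i\in J(S)$ and is constant otherwise. The isomorphism type of $M$ depends only on $m$ and $J(S)$.

The diagonal copy of $S$ in $\Omega^k$ is isomorphic to $S$ and has the same projections as $M$. By lemma 6, $S$ and $M$ have equal weights. Using the same $m$ for any two atoms, we conclude that the weight depends only on $J(S)$.

The atoms with $J(S)=J$ form the cell $\bigcap_{i\in J}\mathcal C(X_i)\setminus\bigcup_{i\notin J}\mathcal C(X_i)$. By (2) and inclusion–exclusion, its measure is the $I$-measure of the corresponding cell of the $I$-diagram. ∎

### Proof of corollary 8

By theorem 7, $R$ agrees on full systems with a fixed combination of the seven cells of the $I$-diagram. By continuity, this combination satisfies the inequalities for every distribution.

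Evaluate it when the variables indexed by $J$ are copies of one fair bit and the others are constant. The inequalities force the coefficient of cell $J$ to be one for $J=\{1,2,3\}$ and zero otherwise. The combination is therefore the co-information. This is negative for two independent fair bits and their XOR, a contradiction. ∎

### Proof of lemma 10

The projections show that $Z_{\Omega\times\Omega'}$ determines $(Z_\Omega,Z_{\Omega'})$. Conversely, suppose that $x,y$ share a part of $Z_\Omega$ and that $x',y'$ share a part of $Z_{\Omega'}$. The morphisms $\omega\mapsto(\omega,x')$ and $\omega'\mapsto(y,\omega')$ show that $(x,x')$, $(y,x')$ and $(y,y')$ share a part of $Z_{\Omega\times\Omega'}$. This proves the product formula, and hence additivity. Monotonicity follows from definition 9, and decomposability from (2).

For part 2, call the given partition $P$. On any system $\Omega'$, let $Z_{\Omega'}$ be the joint variable of all the $P\circ\psi$, where $\psi$ ranges over the morphisms $\Omega'\to\Omega$. This is natural, because morphisms compose. On $\Omega$, each $P\circ\psi$ is a function of $P$ and the identity is among the $\psi$. Hence $Z_\Omega=P$. ∎

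### Proof of lemma 11

For surjective $\alpha$, part 1 follows from monotonicity, homogeneity and continuity. In general, let $D=\Omega'\sqcup\{*\}$ be a diagonal system, and define $\beta:\Omega\times D\to\Omega'$ by

$$\beta(\omega,*)=\alpha(\omega),\qquad\beta(\omega,\omega')=\omega'.\tag{6}$$

Outcomes with equal $X_i$ have the same coordinate in $D$, so $\beta$ is a morphism. It is surjective, and (5) gives

$$f_{\Omega'}(\alpha_*w)=f_{\Omega'}(\beta_*(w\otimes\delta_*))\le f_{\Omega\times D}(w\otimes\delta_*)=f_\Omega(w).$$

For part 2, let $\gamma=(\mathrm{id},\alpha_1,\dots,\alpha_k)$. The first projection is a left inverse of $\gamma$, so part 1 shows that $\gamma_*w$ and $w$ have the same value for every $w$. By (4) and uniqueness of weights, $\gamma S$ has the same weight as $S$. Now apply lemma 6.

For part 3, let $B$ be the diagonal system with two outcomes, and put $\kappa=\phi_B(B)$. Let $S$ be an atom of a diagonal system $U$, and choose $k$ with $2^k\ge|S|$. There is a morphism $U\to B$ mapping $S$ onto $B$, and a morphism $B^k\to U$ with image $S$. Three applications of part 2 give

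$$\phi_U(S)=\phi_{U\times B^k}(S\times B^k)=\phi_{B^k}(B^k)=\kappa.$$

By (2) and homogeneity, $f_U(\mathbf 1)=\kappa N\log N$ when $|U|=N$. Every map $\xi:U\to\Omega$ is a morphism, so part 1 gives the upper bound. The morphism to a one-point system gives the lower bound, and also $\kappa\ge0$. ∎

### Proof of theorem 12

Fix a system $\Omega$ with $m\ge2$ outcomes, and let $\mathcal P$ be the set of its nonempty subsets.

*Step 1: expanding the weights.* For a family $\mathcal S=\{S_1,\dots,S_k\}\subseteq\mathcal P$, define

$$\Phi(\mathcal S)=\phi_{\Omega^k}(S_1\times\dots\times S_k),\qquad\Phi(\varnothing)=0.$$

The order of the factors is irrelevant, by invariance under isomorphism. Repeating a factor is also irrelevant, by lemma 11(2) applied to a projection. Möbius inversion gives real numbers $a_{\mathcal K}$, indexed by the families $\mathcal K\subseteq\mathcal P$, such that

$$\Phi(\mathcal S)=\sum_{\mathcal K\supseteq\mathcal S}a_{\mathcal K}.$$

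Inclusion–exclusion isolates a single term:

$$\sum_{\mathcal K\subseteq\mathcal B\subseteq\mathcal P}(-1)^{|\mathcal B\setminus\mathcal K|}\,\Phi(\mathcal B\cup\mathcal S)=a_{\mathcal K}\,\mathbf 1[\mathcal S\subseteq\mathcal K].\tag{7}$$

Fix $\mathcal K$ with $a_{\mathcal K}\ne0$. We will prove four properties, in which $S$ denotes a nonempty set.

- **(a)** Every singleton belongs to $\mathcal K$.
- **(b)** If $S\in\mathcal K$ and $\alpha:\Omega\to\Omega$ is a morphism, then $\alpha S\in\mathcal K$.
- **(c)** If $S\cup\{\omega\}\in\mathcal K$, then $S\in\mathcal K$.
- **(d)** If $S$, $S\cup\{\omega\}$ and $S\cup\{\omega'\}$ belong to $\mathcal K$, then so does $S\cup\{\omega,\omega'\}$.

For every $\mathcal B$, lemmas 6(2) and 11(2) give

$$\Phi(\mathcal B\cup\{\{\omega\}\})=\Phi(\mathcal B),\qquad\Phi(\mathcal B\cup\{S,\alpha S\})=\Phi(\mathcal B\cup\{S\}).$$

Substituting these into (7) proves (a) and (b).

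*Step 2: a growth bound.* Let $U=A\sqcup V$, where $|A|=m$, $V$ is nonempty and $|U|=N$. Let $\xi_1,\dots,\xi_k:U\to\Omega$ be arbitrary maps, with $k\ge1$. Call $T\subseteq V$ *admissible* if $\xi_j(A\cup T)\in\mathcal K$ for every $j$. We claim that

$$\Big|\sum_{T\text{ admissible}}(-1)^{|T|}\,b_{m+|T|}\Big|\le CN\log N,\tag{8}$$

where $C$ does not depend on $V$, $k$ or the maps.

For each $E\in\mathcal P$, choose $\eta_E:U\to\Omega$ with $\eta_E(A)=\eta_E(U)=E$. For a family $\mathcal B$, put

$$\zeta=\big((\eta_E)_{E\in\mathcal B},\ \xi_1,\dots,\xi_k\big):U\to\Omega^{|\mathcal B|+k}.$$

For $A'\subseteq A$, push forward the unit masses on $A'\cup V$ along $\zeta$. By (4) and lemma 11(3),

$$0\le\sum_{W\subseteq A'\cup V,\ |W|\ge2}\phi(\zeta W)\,(-1)^{|W|}\,b_{|W|}\le\kappa N\log N.$$

Sum this expression over $A'$ with signs $(-1)^{|A\setminus A'|}$. Only the sets $W=A\cup T$ with $T\subseteq V$ survive. For these sets, lemma 6 gives

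$$\phi(\zeta W)=\Phi(\mathcal B\cup\{\xi_1W,\dots,\xi_kW\}).$$

Next sum over $\mathcal B\supseteq\mathcal K$ with the signs in (7). The coefficient of $(-1)^{|W|}b_{|W|}$ becomes $a_{\mathcal K}$ if $T$ is admissible and zero otherwise. We have combined at most $2^{m+|\mathcal P|}$ expressions, so (8) holds with $C=2^{m+|\mathcal P|}\kappa/|a_{\mathcal K}|$.

*Step 3: proof of (c).* Suppose that $S\cup\{\omega\}\in\mathcal K$ but $S\notin\mathcal K$. Let $|V|=h$, so that $N=m+h$. For each three-element set $Q\subseteq V$, take a map $\xi_Q$ that sends $A$ onto $S$, sends $Q$ to $\omega$, and sends the rest of $V$ into $S$.

A set $T$ is admissible exactly when it meets every $Q$, that is, when $|T|\ge h-2$. For $h\ge3$, lemma 2(4) shows that the left side of (8) is

$$\binom h2b_{N-2}-h\,b_{N-1}+b_N\ \ge\ \frac{\binom h2-h}{2\log2N}.$$

This contradicts (8) as $h\to\infty$.

*Step 4: proof of (d).* Suppose that (d) fails for $S,\omega,\omega'$. Let $V$ consist of two halves of size $h$, so that $N=m+2h$. For each ordered pair of distinct elements $u,v$ in the same half, take a map that sends $A$ onto $S$, $u$ to $\omega$, $v$ to $\omega'$, and the rest of $V$ into $S$.

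A set $T$ is admissible exactly when it has at most one element in each half. The left side of (8) is

$$\big|\,b_m-2h\,b_{m+1}+h^2\,b_{m+2}\,\big|.$$

Since $m$ is fixed and $b_{m+2}>0$, this again contradicts (8) as $h\to\infty$.

*Step 5: recovering partitions.* Write $x\sim y$ if $\{x,y\}\in\mathcal K$. This relation is symmetric, and it is reflexive by (a). It is transitive: if $x\sim y\sim z$, then (d) with $S=\{y\}$ gives $\{x,y,z\}\in\mathcal K$, and (c) gives $x\sim z$.

By (c), every member of $\mathcal K$ lies in one equivalence class. By (d) and induction on size, every nonempty subset of a class belongs to $\mathcal K$. Property (b) and lemma 10 now provide a natural variable $Z^{\mathcal K}$ such that $\mathcal K$ consists exactly of the nonempty sets on which $Z^{\mathcal K}_\Omega$ is constant. For every atom $S$ of $\Omega$, we obtain

$$\phi_\Omega(S)=\Phi(\{S\})-\Phi(\varnothing)=-\sum_{\mathcal K:\ a_{\mathcal K}\ne0}a_{\mathcal K}\,\mathbf 1[S\in\mathcal C(Z^{\mathcal K})].\tag{9}$$

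Finally, assume $n\ge2$, and take $\Omega$ to be the product of one system from each isomorphism class with at most $n$ outcomes. Write $\Omega=\Omega'\times\Omega''$, where $\Omega'$ is one of the factors, and apply (9) to $S\times\{\omega''\}$. Lemmas 6(2) and 10(1) show that (9) holds on $\Omega'$ with the same coefficients and the same natural variables.

Equation (2) now gives the first assertion. The second follows because the weight in (9) depends only on which of the contents contain $S$. ∎

### Proof of lemma 13

The five listed variables are natural. For the converse, let $B_X$, $B_Y$ and $B$ be the two-outcome systems whose outcomes are separated by $X$ only, by $Y$ only, and by both. Let $Z$ be natural.

Any two outcomes with different $X$ are sent to different outcomes of $B_X$ by some morphism. So if $Z$ separates $B_X$, it always determines $X$. Any two outcomes with equal $Y$ are the image of $B_X$ under a morphism. So if $Z$ does not separate $B_X$, it is always a function of $Y$. The symmetric statements hold for $B_Y$.

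Thus $Z=(X,Y)$ if it separates both $B_X$ and $B_Y$, and $Z=X$ or $Z=Y$ if it separates just one. If it separates neither, it is a function of $X\wedge Y$.

In this last case, consider $B$. Every function of $X\wedge Y$ with values in $B$ is a morphism, so $Z=X\wedge Y$ if $Z$ separates $B$. Every map out of $B$ is a morphism, so $Z$ is constant otherwise. ∎

### Proof of theorem 14

The five quantities are additive and monotone. They are the measures of $\mathcal C(X)$, $\mathcal C(Y)$, their union, their intersection and $\mathcal C(X\wedge Y)$. This proves sufficiency in both parts.

Conversely, theorem 12 and lemma 13 show that, on systems with at most $n$ outcomes,

$$f=s\,H(X|Y)+t\,H(Y|X)+u\,I(X;Y)+v\,C_{GK}(X;Y).\tag{10}$$

The single atoms of $B_X$, $B_Y$ and $B$ have weights $s$, $t$ and $u+v$. The atom $\{00,11\}$ of the full system $\{0,1\}^2$ has weight $u$. The coefficients are therefore the same for all $n\ge4$, and (10) holds on every system.

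Apply lemma 11(1) to unit masses on two outcomes. Since an atom with two outcomes has positive measure, a morphism cannot increase its weight. There is a morphism $B\to\{0,1\}^2$ with image $\{00,11\}$. The coordinates then map this pair onto $B_X$ and onto $B_Y$, and each of these maps to a point. Hence

$$u+v\ge u\ge\max\{s,t\},\qquad s,t\ge0.\tag{11}$$

By symmetry we may assume $s\ge t$. Then

$$f=t\,H(X,Y)+(s-t)\,H(X)+(u-s)\,I(X;Y)+v\,C_{GK}(X;Y),$$

and all the coefficients are nonnegative. This proves part 1.

For part 2, the weights $s,t,u,u+v$ lie in $\{0,1\}$. If $u=0$, then (11) gives $s=t=0$, and $f$ is zero or $C_{GK}$. If $u=1$, then $v=0$, and the four choices of $(s,t)$ give $I(X;Y)$, $H(X)$, $H(Y)$ and $H(X,Y)$. ∎

### Proof of corollary 15

Data processing implies monotonicity, so (10) and (11) hold. A local channel can turn a pair of constants into a fair bit $X$ and a constant $Y$. Hence $s\log2\le0$, so $s=0$. Likewise $t=0$. The last claim follows from $u,u+v\in\{0,1\}$ and $v\ge0$. ∎

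### Proof of proposition 16

The free lattice on three generators is infinite [13], and any identity valid in all finite partition lattices is valid in every lattice [14]. Thus infinitely many lattice expressions in $X_1,X_2,X_3$ define pairwise different operations on finite partitions. Identifying outcomes that the three partitions do not separate preserves these differences. We therefore have infinitely many natural variables, and by lemma 10 it suffices to show that the non-constant ones have linearly independent entropies.

Pairs $(\Omega,S)$ with $\varnothing\ne S\subseteq\Omega$, taken up to isomorphism, form a monoid under products. Let $\chi_Z(\Omega,S)$ be one if $Z$ is constant on $S$, and zero otherwise. By lemma 10, each $\chi_Z$ is multiplicative. Distinct natural variables give distinct characters, and the constant variable gives the character $1$.

A relation $\sum_ja_jH(Z_j)=0$ implies $\sum_ja_j(1-\chi_{Z_j})=0$, by (2) and lemma 2(3). Dedekind's lemma on the linear independence of characters gives $a_j=0$ for all $j$. ∎

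### Proof of proposition 19

Fix a strictly positive distribution $p$ on $\Omega$. Let $D=\Omega\sqcup\{*\}$ be diagonal, and let $w$ be a strictly positive distribution on $D$. For a distribution $q$ on $\Omega$, put $T_wq=w(*)\,q+w|_\Omega$. Using the morphism (6) with $\alpha=\mathrm{id}$, monotonicity and additivity give

$$f(\Omega,T_wq)\le f(\Omega,q)+f(D,w)\tag{12}$$

for every strictly positive $q$.

When $w$ is close to $\delta_*$, the distribution $T_w^{-1}p=(p-w|_\Omega)/w(*)$ is strictly positive. For fixed $w(*)$, both $T_wp$ and $T_w^{-1}p$ are injective affine functions of $w$ between spaces of equal dimension. By Fubini's theorem, we can let $w\to\delta_*$ along distributions for which (3) holds at $w$, at $T_wp$ and at $T_w^{-1}p$.

Along this sequence $f(D,w)=f_D(w)\to0$, while $T_wp$ and $T_w^{-1}p$ tend to $p$. Taking $q=p$ in (12) gives $f_\Omega(p)\le f(\Omega,p)$. Taking $q=T_w^{-1}p$ gives the reverse inequality. ∎
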